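# A Simple Convergence Proof for Fair Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair implicit ADMM (fiADMM) trains a matrix factorisation model under an item fairness regulariser. Togashi and Abe established its convergence through five lemmas and a separate gradient estimate for each of its four variables. We give a short proof from one observation: all four updates are preconditioned gradient steps on a polynomial that is at most quadratic in each variable. A single equation then gives both the exact change in the augmented Lagrangian and the bound on its gradient. The proof is self-contained and yields the full theorem under weaker conditions on the penalty weight and the learning rate.

**Keywords:** recommender systems; matrix factorisation; fairness; ADMM; convergence

## 1 Introduction

A recommender system decides how much attention each item receives, so its training objective may need to account for fairness as well as accuracy. Fairness terms couple the users to one another. The algorithms that handle this coupling at scale are harder to analyse than those for accuracy alone.

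Implicit alternating least squares (iALS) [6] is a standard method for large-scale collaborative filtering. Togashi and Abe [11] added a fairness regulariser to it and recovered parallelism with the alternating direction method of multipliers (ADMM) [2]. Their main theorem concerns the resulting algorithm, *fiADMM*. For bounded iterates and suitable parameters, it states that the augmented Lagrangian converges, and that its gradient and the successive differences of the iterates tend to zero.

The analysis appears to require many cases. An epoch of fiADMM contains two exact minimisations, one linearised proximal step, and one dual ascent step. The original proof examines every update twice, first for its effect on the Lagrangian and then for stationarity.

This note removes the duplication. We write all four updates in the form $\mathbf M\,\Delta x=-\nabla_xL_\rho$, with a negative definite $\mathbf M$ for the dual variable. Taking the inner product of this equation with $\Delta x$ gives the change in the Lagrangian, and taking its norm gives stationarity.

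## 2 Preliminary

### 2.1 Fair Implicit ADMM (fiADMM)

We begin with the model and algorithm of [11]. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product (Euclidean for vectors), so $\|\mathbf A\mathbf B\|\le\|\mathbf A\|\|\mathbf B\|$.

Let $\mathcal U$ and $\mathcal V$ be the sets of users and items, and let $\mathbf R\in\{0,1\}^{|\mathcal U|\times|\mathcal V|}$ record their interactions. For factors $\mathbf U\in\mathbb R^{|\mathcal U|\times d}$ and $\mathbf V\in\mathbb R^{|\mathcal V|\times d}$, the iALS loss is

$$
L(\mathbf V,\mathbf U)=\frac12\|\mathbf R\odot(\mathbf R-\mathbf U\mathbf V^\top)\|^2+\frac{\alpha_0}{2}\|\mathbf U\mathbf V^\top\|^2+\frac12\|\mathbf\Lambda_U^{1/2}\mathbf U\|^2+\frac12\|\mathbf\Lambda_V^{1/2}\mathbf V\|^2 .
$$

Here $\odot$ is the entrywise product, $\alpha_0>0$, and $\mathbf\Lambda_U,\mathbf\Lambda_V$ are diagonal with positive diagonal entries. We write $\bar\lambda_U$ and $\underline\lambda_U$ for the largest and smallest diagonal entries of $\mathbf\Lambda_U$, and $\underline\lambda_V$ for the smallest of $\mathbf\Lambda_V$.

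Let $\mathbf t(\mathbf U)=\mathbf U^\top\mathbf 1/|\mathcal U|$ be the mean user factor, and let $\lambda_f\ge0$. The task is to minimise $L(\mathbf V,\mathbf U)+\frac{\lambda_f}{2}\|\mathbf V\mathbf s\|^2$ subject to $\mathbf s=\mathbf t(\mathbf U)$. With a scaled multiplier $\mathbf w\in\mathbb R^d$, a penalty weight $\rho>0$, and $\mathbf z=(\mathbf V,\mathbf U,\mathbf s,\mathbf w)$, the augmented Lagrangian is

$$
L_\rho(\mathbf z)=L(\mathbf V,\mathbf U)+\frac{\lambda_f}{2}\|\mathbf V\mathbf s\|^2+\frac\rho2\|\mathbf t(\mathbf U)-\mathbf s+\mathbf w\|^2-\frac\rho2\|\mathbf w\|^2 .
$$

We call its third term the *penalty*. Given a learning rate $\gamma>0$, one epoch of fiADMM computes

$$
\mathbf V^{k+1}=\operatorname*{argmin}_{\mathbf V}L_\rho(\mathbf V,\mathbf U^k,\mathbf s^k,\mathbf w^k),\tag{1}
$$

$$
\mathbf U^{k+1}=\operatorname*{argmin}_{\mathbf U}\Big\{\langle\nabla_{\mathbf U}L(\mathbf V^{k+1},\mathbf U^k),\mathbf U-\mathbf U^k\rangle+\frac1{2\gamma}\|\mathbf U-\mathbf U^k\|^2+\frac\rho2\|\mathbf t(\mathbf U)-\mathbf s^k+\mathbf w^k\|^2\Big\},\tag{2}
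$$

$$
\mathbf s^{k+1}=\operatorname*{argmin}_{\mathbf s}L_\rho(\mathbf V^{k+1},\mathbf U^{k+1},\mathbf s,\mathbf w^k),\tag{3}
$$

$$
\mathbf w^{k+1}=\mathbf w^k+\mathbf t(\mathbf U^{k+1})-\mathbf s^{k+1}.\tag{4}
$$

These are the updates derived and analysed in [11]. The pseudocode there reverses the sign of $\mathbf w^k$ in the $\mathbf s$ step; we follow the derivation.

### 2.2 Redundancy Issue in Conventional Proofs

Analyses of non-convex ADMM commonly use $L_\rho$ as a Lyapunov function, as in Hong et al. [5] and Li and Pong [7]. The argument of [5] bounds the dual step by the primal steps, proves descent, derives a lower bound from smoothness, and then checks stationarity block by block. Later work covers coupled objectives [13], linearised updates [8], and block surrogates [4]. General results of this kind come with their own hypotheses and thresholds. For example, Liu et al. [8] linearise every primal block and require a globally Lipschitz gradient, which the quartic loss $L$ lacks.

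The closest work is the proof in [11], which carries out this programme for fiADMM. It uses one lemma containing four Lipschitz estimates, three lemmas on the individual updates, one lower-bound lemma, and four gradient computations. Its Lipschitz estimates also lose dimension factors. As a result, the proof needs a learning-rate bound containing $\sqrt{|\mathcal U|}$, although the statement has $\sqrt{|\mathcal V|}$. Togashi, Abe, and Saito [12] later stated the theorem with $\sqrt{|\mathcal U|}$.

Splitting methods for linear systems have a shorter analysis. For a quadratic with Hessian $\mathbf H$, a gradient step $\Delta$ with symmetric preconditioner $\mathbf M$ lowers the value by exactly $\frac12\langle\Delta,(2\mathbf M-\mathbf H)\Delta\rangle$. This classical identity underlies the Householder–John theorem (see [10], and [9] for the energy viewpoint). For quadratic programmes, the primal sweep of ADMM is also known to be a Gauss–Seidel step [3].

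We apply the identity to each block of fiADMM, including the dual one. We retain from [5, 11] the Lyapunov function and the idea of expressing the multiplier through the primal variables. Bounding a gradient by the step length on a bounded set is also standard [1]. Our contribution is the common form of the updates, which lets one argument replace the separate ones. Its limitation is that it relies on the loss being quadratic in each block.

## 3 Proposed Proof

### 3.1 Problem Setting

Theorem 3.1 of [11] assumes that, for some constants $C_V,C_U,C_s>0$,

$$
\|\mathbf V^k\|^2\le C_V,\qquad\|\mathbf U^k\|^2\le C_U,\qquad\|\mathbf s^k\|^2\le C_s\qquad(k\ge0).\tag{5}
$$

With $\beta=(1+\alpha_0)C_V+\bar\lambda_U$, its conditions on the parameters are

$$
\rho\ge\max\Big(\frac{24\lambda_f^2C_VC_s}{\underline\lambda_V},\ \frac12+\sqrt{\frac14+6\lambda_f^2C_V^2}\Big),\qquad\gamma\le\frac1{\sqrt{|\mathcal V|}\,\beta+1}.
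$$

These conditions, and likewise those of [12], imply the ones that we use:

$$
\rho\,\underline\lambda_V\ge24\lambda_f^2C_VC_s,\qquad\rho^2\ge6\lambda_f^2C_V^2,\qquad\gamma\beta\le1.\tag{6}
$$

### 3.2 Convergence Analysis

The following statement therefore contains both versions of the guarantee.

**Theorem 3.1.** *Let $\mathbf z^k$ be generated by (1)–(4) from any initial point, and suppose that (5) and (6) hold. Then $L_\rho(\mathbf z^k)$ has a finite limit, and*

$$
\sum_k\|\mathbf z^{k+1}-\mathbf z^k\|^2<\infty,\qquad\sum_k\|\nabla L_\rho(\mathbf z^k)\|^2<\infty .
$$

*In particular, for each of $\mathbf V,\mathbf U,\mathbf s,\mathbf w$, both the successive differences and the corresponding gradient of $L_\rho$ tend to zero.*

**Proof of Theorem 3.1.** Consider the epoch from $\mathbf z^k$ to $\mathbf z^{k+1}$. For a block $x\in\{\mathbf V,\mathbf U,\mathbf s,\mathbf w\}$, put $\Delta x=x^{k+1}-x^k$. Let $\mathbf y_x$ be the state just before $x$ is updated, so that the earlier blocks have index $k+1$ and the others have index $k$. Let $\mathbf H_x$ be the Hessian of $L_\rho$ in $x$ at $\mathbf y_x$, regarded as a self-adjoint operator, and let $\mathbf P\succeq0$ be the constant Hessian of the penalty in $\mathbf U$.

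The four updates have a common form.

> **Lemma 3.2.** *For every $k\ge0$ and every block $x$,*
> $$\nabla_xL_\rho(\mathbf y_x)=-\mathbf M_x\Delta x\tag{7}$$
> *and $2\mathbf M_x-\mathbf H_x\succeq\mu_x\mathbf I$, where*
> $$\begin{array}{c|cccc}x&\mathbf V&\mathbf U&\mathbf s&\mathbf w\\\hline\mathbf M_x&\mathbf H_{\mathbf V}&\gamma^{-1}\mathbf I+\mathbf P&\mathbf H_{\mathbf s}&-\rho\mathbf I\\\mu_x&\underline\lambda_V&\gamma^{-1}&\rho&-2\rho\end{array}$$

Only the dual block has $\mu_x<0$. We compare it with the other three through

$$
D_k=\underline\lambda_V\|\Delta\mathbf V\|^2+\gamma^{-1}\|\Delta\mathbf U\|^2+\rho\|\Delta\mathbf s\|^2 .
$$

> **Lemma 3.3.** *For $k\ge1$, we have $\rho\mathbf w^k=\lambda_f(\mathbf V^k)^\top\mathbf V^k\mathbf s^k$ and $\rho\|\Delta\mathbf w\|^2\le D_k/3$.*

Since $L_\rho$ has degree at most two in each block, its second-order Taylor expansion in that block is exact. By (7), updating $x$ changes $L_\rho$ by

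$$
\langle\nabla_xL_\rho(\mathbf y_x),\Delta x\rangle+\tfrac12\langle\Delta x,\mathbf H_x\Delta x\rangle=-\tfrac12\langle\Delta x,(2\mathbf M_x-\mathbf H_x)\Delta x\rangle\le-\tfrac{\mu_x}{2}\|\Delta x\|^2.\tag{8}
$$

Summing over the four blocks and applying Lemma 3.3 gives

$$
L_\rho(\mathbf z^k)-L_\rho(\mathbf z^{k+1})\ge\tfrac12D_k-\rho\|\Delta\mathbf w\|^2\ge\tfrac16D_k\qquad(k\ge1).\tag{9}
$$

By (5) and the formula for $\mathbf w^k$, the points $\mathbf z^k$ and $\mathbf y_x$ of all epochs lie in one closed ball. The polynomial $L_\rho$ is bounded on this ball. Hence (9) shows that $L_\rho(\mathbf z^k)$ converges and that $\sum_kD_k<\infty$. Together with $\rho\|\Delta\mathbf w\|^2\le D_k/3$, this gives $\sum_k\|\mathbf z^{k+1}-\mathbf z^k\|^2<\infty$.

Finally, let $C$ bound the operator norms of the full Hessian of $L_\rho$ on the ball and of the constant operators $\mathbf M_{\mathbf U},\mathbf M_{\mathbf w}$. Then $\nabla L_\rho$ is $C$-Lipschitz on the ball, and every $\mathbf M_x$ has operator norm at most $C$. Thus (7) gives, for every block,

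$$
\|\nabla_xL_\rho(\mathbf z^k)\|\le\|\mathbf M_x\Delta x\|+C\|\mathbf y_x-\mathbf z^k\|\le2C\|\mathbf z^{k+1}-\mathbf z^k\|.
$$

The gradients are therefore square-summable as well. ∎

Theorem 3.1 implies that every limit point is stationary for $L_\rho$, and so satisfies the KKT conditions of the constrained problem. Summing over $T/2\le k\le T$ also gives the rate $\min_{k\le T}\|\nabla L_\rho(\mathbf z^k)\|=o(T^{-1/2})$.

In comparison with [11], equation (8) replaces the separate strong-convexity, descent-lemma, and dual-ascent calculations. The last display replaces the four gradient computations. No lower-bound lemma is needed, because the multiplier is bounded. No list of Lipschitz constants is needed either, because the value of $C$ never enters the conditions on $\rho$ and $\gamma$.

Appendix A verifies the two lemmas from the definitions.

### 3.3 Boundedness Analysis

The constants in (5) describe a trajectory that itself depends on $\rho$ and $\gamma$, so it is not evident that (5) and (6) can be met together. For the initialisation of [11], the constants can be fixed in advance. This supplement is not used in the proof of Theorem 3.1.

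**Proposition 3.4.** *Let $\mathbf s^0=\mathbf t(\mathbf U^0)$ and $\mathbf w^0=\mathbf 0$, so that $F=L_\rho(\mathbf z^0)\ge0$ is independent of $\rho$ and $\gamma$. Choose positive constants with*

$$
C_V\ge\max\big(\|\mathbf V^0\|^2,\ \|\mathbf R\|^2/\underline\lambda_V\big),\qquad C_U\ge6F/\underline\lambda_U,\qquad C_s\ge4C_U/|\mathcal U|.
$$

*Then (6) implies (5).*

The proof, given in Appendix B, follows the usual route from descent and coercivity to boundedness (see, e.g., [13]).

## 4 Conclusion

We proved the convergence theorem for fiADMM from (1) a common preconditioned form of its four updates and (2) an explicit formula for its multiplier. The same form yields descent and stationarity, and the learning-rate condition loses its square-root dimension factor. It would be useful to determine how far the conditions on $\rho$ can be relaxed.

## A Proofs for Theorem 3.1

### A.1 Proof of Lemma 3.2

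**Updates of $\mathbf V$ and $\mathbf s$.** In either block $x$, the gradient of $L_\rho$ is affine and vanishes at the minimiser. Thus $\nabla_xL_\rho(\mathbf y_x)+\mathbf H_x\Delta x=0$, which is (7), and $2\mathbf M_x-\mathbf H_x=\mathbf H_x$. Every term of $L_\rho$ is convex in $x$. The term $\frac12\|\mathbf\Lambda_V^{1/2}\mathbf V\|^2$ therefore gives $\mathbf H_{\mathbf V}\succeq\underline\lambda_V\mathbf I$, and the penalty gives $\mathbf H_{\mathbf s}\succeq\rho\mathbf I$.

**Update of $\mathbf U$.** The quadratic minimised in (2) has Hessian $\mathbf M_{\mathbf U}$, and its gradient at $\mathbf U^k$ is $\nabla_{\mathbf U}L_\rho(\mathbf y_{\mathbf U})$. This gives (7) in the same way. For any $\mathbf X\in\mathbb R^{|\mathcal U|\times d}$,

$$
\langle\mathbf X,(\mathbf H_{\mathbf U}-\mathbf P)\mathbf X\rangle=\|\mathbf R\odot(\mathbf X(\mathbf V^{k+1})^\top)\|^2+\alpha_0\|\mathbf X(\mathbf V^{k+1})^\top\|^2+\|\mathbf\Lambda_U^{1/2}\mathbf X\|^2\le\beta\|\mathbf X\|^2 .
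$$

Since $\beta\le\gamma^{-1}$, we obtain $\mathbf H_{\mathbf U}\preceq\mathbf M_{\mathbf U}$, and hence $2\mathbf M_{\mathbf U}-\mathbf H_{\mathbf U}\succeq\mathbf M_{\mathbf U}\succeq\gamma^{-1}\mathbf I$.

**Update of $\mathbf w$.** We have $\nabla_{\mathbf w}L_\rho=\rho(\mathbf t(\mathbf U)-\mathbf s)$. So $\mathbf H_{\mathbf w}=0$, and (4) gives $\nabla_{\mathbf w}L_\rho(\mathbf y_{\mathbf w})=\rho\Delta\mathbf w$. ∎

### A.2 Proof of Lemma 3.3

For $k\ge1$, the optimality of $\mathbf s^k$ in (3), followed by (4), gives

$$
\lambda_f(\mathbf V^k)^\top\mathbf V^k\mathbf s^k=\rho\big(\mathbf t(\mathbf U^k)-\mathbf s^k+\mathbf w^{k-1}\big)=\rho\mathbf w^k.\tag{10}
$$

Passing from $k$ to $k+1$ one factor at a time, we find

$$
\begin{aligned}
\rho\|\Delta\mathbf w\|&=\lambda_f\big\|(\Delta\mathbf V)^\top\mathbf V^k\mathbf s^k+(\mathbf V^{k+1})^\top(\Delta\mathbf V)\mathbf s^k+(\mathbf V^{k+1})^\top\mathbf V^{k+1}\Delta\mathbf s\big\|\\
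&\le2\lambda_f\sqrt{C_VC_s}\,\|\Delta\mathbf V\|+\lambda_fC_V\|\Delta\mathbf s\| .
\end{aligned}
$$

By $(a+b)^2\le2a^2+2b^2$ and (6),

$$
\rho\|\Delta\mathbf w\|^2\le\frac{8\lambda_f^2C_VC_s}{\rho}\|\Delta\mathbf V\|^2+\frac{2\lambda_f^2C_V^2}{\rho}\|\Delta\mathbf s\|^2\le\frac{\underline\lambda_V}{3}\|\Delta\mathbf V\|^2+\frac\rho3\|\Delta\mathbf s\|^2\le\frac{D_k}{3}.\qquad∎
$$

## B Proof of Proposition 3.4

Comparing the minimiser in (1) with $\mathbf V=\mathbf 0$ gives $\underline\lambda_V\|\mathbf V^{k+1}\|^2\le\|\mathbf R\|^2$. Thus $\|\mathbf V^k\|^2\le C_V$ for all $k$. This is the only part of (5) used for (8). Inequality (9) at index $k$ additionally uses only $\|\mathbf s^k\|^2\le C_s$, and (10) uses no bound.

By (6), $\lambda_fC_V\le\rho/2$. Hence (10) gives $\|\mathbf w^k\|\le\frac12\|\mathbf s^k\|$ and $\rho\|\mathbf w^k\|^2\le\lambda_f\|\mathbf V^k\mathbf s^k\|^2$, and both are trivial for $k=0$. Equation (10) also gives

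$$
\mathbf s^{k+1}=\rho\big(\rho\mathbf I+\lambda_f(\mathbf V^{k+1})^\top\mathbf V^{k+1}\big)^{-1}\big(\mathbf t(\mathbf U^{k+1})+\mathbf w^k\big).
$$

From these facts and $\|\mathbf t(\mathbf U)\|\le\|\mathbf U\|/\sqrt{|\mathcal U|}$, we obtain, for all $k\ge0$,

$$
L_\rho(\mathbf z^k)\ge L(\mathbf V^k,\mathbf U^k)\ge\frac{\underline\lambda_U}{2}\|\mathbf U^k\|^2,\qquad\|\mathbf s^{k+1}\|\le\frac{\|\mathbf U^{k+1}\|}{\sqrt{|\mathcal U|}}+\frac{\|\mathbf s^k\|}{2}.\tag{11}
$$

We show by induction that $L_\rho(\mathbf z^k)\le3F$ and $\|\mathbf s^k\|^2\le C_s$. By (11), the first of these implies $\|\mathbf U^k\|^2\le C_U$. Both hold for $k=0$, since $\|\mathbf s^0\|^2\le C_U/|\mathcal U|$.

Suppose that they hold at $k$. If $k\ge1$, then (9) gives $L_\rho(\mathbf z^{k+1})\le3F$. If $k=0$, then $\mathbf w^0=\mathbf 0$ and (8) for the three primal blocks give $\frac\rho2\|\mathbf w^1\|^2\le L_\rho(\mathbf y_{\mathbf w})\le F$, so

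$$
L_\rho(\mathbf z^1)=L_\rho(\mathbf y_{\mathbf w})+\rho\|\mathbf w^1\|^2\le3F.
$$

In either case $\|\mathbf U^{k+1}\|^2\le C_U$, and (11) gives $\|\mathbf s^{k+1}\|\le\frac12\sqrt{C_s}+\frac12\sqrt{C_s}=\sqrt{C_s}$. ∎

## References

[1] J. Bolte, S. Sabach, and M. Teboulle. 2014. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming* 146, 459–494.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. 2011. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning* 3(1), 1–122.

[3] S. Cipolla and J. Gondzio. 2020. Random multi-block ADMM: an ALM based view for the QP case. arXiv:2012.09230.

[4] L. T. K. Hien and D. Papadimitriou. 2022. Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints. arXiv:2201.07657.

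[5] M. Hong, Z.-Q. Luo, and M. Razaviyayn. 2016. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM Journal on Optimization* 26(1), 337–364. arXiv:1410.1390.

[6] Y. Hu, Y. Koren, and C. Volinsky. 2008. Collaborative filtering for implicit feedback datasets. In *Proceedings of ICDM*, 263–272.

[7] G. Li and T. K. Pong. 2015. Global convergence of splitting methods for nonconvex composite optimization. *SIAM Journal on Optimization* 25(4), 2434–2460. arXiv:1407.0753.

[8] Q. Liu, X. Shen, and Y. Gu. 2019. Linearized ADMM for nonconvex nonsmooth optimization with convergence analysis. *IEEE Access* 7. arXiv:1705.02502.

[9] Y. Miyatake, T. Sogabe, and S.-L. Zhang. 2017. On the equivalence between SOR-type methods for linear systems and discrete gradient methods for gradient systems. arXiv:1711.02277.

[10] J. M. Ortega and R. J. Plemmons. 1979. Extensions of the Ostrowski–Reich theorem for SOR iterations. *Linear Algebra and its Applications* 28, 177–191.

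[11] R. Togashi and K. Abe. 2022. Fair matrix factorisation for large-scale recommender systems. arXiv:2209.04394.

[12] R. Togashi, K. Abe, and Y. Saito. 2024. Scalable and provably fair exposure control for large-scale recommender systems. In *Proceedings of the ACM Web Conference 2024*. arXiv:2402.14369.

[13] Y. Wang, W. Yin, and J. Zeng. 2019. Global convergence of ADMM in nonconvex nonsmooth optimization. *Journal of Scientific Computing* 78, 29–63. arXiv:1511.06324.
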